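# The $n^{2/3}$ threshold for coordinatewise universality in block dependent linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lahiry and Sur proved that the risks of ridge and the Lasso are universal when the covariates form independent blocks of size $d=o((n/\log n)^{1/5})$. Their key estimate bounds every coordinate of the error by $C\sqrt{d\log n/n}$. We determine how far such coordinatewise statements can be improved. We assume $p\asymp n$, sub-Gaussian rows with well conditioned diagonal covariance, coefficients of size $O(n^{-1/2})$, Gaussian noise and, for the Lasso, a sufficiently large constant penalty. For both estimators and every $d$, the worst-case sup-norm error has exact order $\sqrt{\log n/n}+(d/n)^{3/2}$. The usual debiased statistic is asymptotically standard normal, uniformly over coordinates and models, if and only if $d=o(n^{2/3})$. In the extremal design, for $(n^2\log n)^{1/3}\ll d\ll n$, a covariate independent of the response receives a coefficient of larger order than all others. Finally, under a dependency graph the error is $n^{-1/2+o(1)}$ up to degree $c\sqrt n$, and an example for ridge shows that this exponent of the degree cannot be raised.

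## 1 Introduction

When the numbers of samples and features are comparable, regularized least squares has a precise theory for Gaussian designs. That theory describes averages, such as the estimation risk, and also single coefficients, on which variable rankings and confidence intervals depend. Universality results ask which of its predictions survive for other designs.

Consider the model $Y=\mathcal X\beta_0+\xi$, where $\mathcal X\in\mathbb R^{n\times p}$ has i.i.d. rows, and the estimator
$$\hat\beta\in\arg\min_\beta\ \frac1{2n}\|Y-\mathcal X\beta\|^2+\lambda f(\beta).$$
Here $f(\beta)=\|\beta\|_1/\sqrt n$ for the Lasso and $f(\beta)=\|\beta\|^2/2$ for ridge.

Lahiry and Sur [LS24] studied rows that split into independent blocks of at most $d$ uncorrelated entries. They proved universality of the risk for $d=o((n/\log n)^{1/5})$. The centre of their proof is a leave-$d$-out argument giving
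$$\|\hat\beta-\beta_0\|_\infty\le C\sqrt{d\log n/n}.\tag{1.1}$$
They also name this bound as the obstacle to treating sparse dependence without blocks.

The true coefficients have size $n^{-1/2}$. So (1.1) leaves open whether dependence among uncorrelated covariates can inflate one estimate far beyond every true effect. This matters in genetic association studies, one of the motivations of [LS24], where the aim is to locate individual variants. We prove the following.

*Suppose that $p\asymp n$, the rows are block dependent and sub-Gaussian with well conditioned diagonal covariance, $\|\beta_0\|_\infty=O(n^{-1/2})$, the noise is Gaussian, and the Lasso penalty is a large enough constant. Then the best possible right side of (1.1) has order $\sqrt{\log n/n}+(d/n)^{3/2}$. The Gaussian limit of the debiased statistic holds for every coordinate of every such model exactly when $d=o(n^{2/3})$.*

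The obstruction is a bias. A block can change the leverage of an observation by order $d/n$, and it carries estimation error of norm about $\sqrt{d/n}$. A suitable design places the product of these effects on one coordinate. The main work is to show that nothing worse happens, even though each observation can move about $\sqrt n$ variables into or out of the Lasso's active set.

### 1.1 Outline of the results

Section 2 constructs the extremal designs. Section 3 lists the assumptions, Section 4 states the theorems, and Section 5 compares them with earlier work. Section 6 proves the theorems, and Section 7 records what remains open. The auxiliary lemmas are proved in the Appendix.

### 1.2 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms. Subscripts $U$ and $-U$ restrict coordinates or columns to $U$ and to its complement. Positive constants $c,C$ depend only on the parameters $\kappa,L,\sigma,\lambda$ of Section 3, and $n$ is large.

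An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-k})$ for every $k$, uniformly in all indices and models. We write $V\prec t$ or $V=O_\prec(t)$ if $|V|\le n^\delta t$ w.o.p. for every $\delta>0$. When $1/t$ and all moments of $V$ are polynomially bounded, this is equivalent to $\|V\|_{L^k}=O(n^\delta t)$ for all $k,\delta$. In that case conditional expectations preserve the bound.

## 2 Examples of dependent designs

**Definition 2.1.** A random vector $x\in\mathbb R^p$ is *block dependent with parameter $d$* if $[p]$ has a partition into sets $B$ of size at most $d$ such that the vectors $x_B$ are mutually independent. A graph on $[p]$ is a *dependency graph* for $x$ if $x_U$ and $x_V$ are independent whenever $U,V$ are disjoint and no edge joins them.

The definition in [LS24] is worded pairwise, but its proofs use independence of whole blocks, as we do.

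Fix integers $g,\ell\ge1$ and an odd $m$. In $\{2,\dots,p\}$, choose disjoint sets $J_1,\dots,J_g$ of size $m$ and $N_1,\dots,N_g$ of size $\ell$, with unions $J$ and $N$. Let $\chi_1,\dots,\chi_p$ be independent uniform signs, and put $s_\alpha=\operatorname{sign}\sum_{k\in J_\alpha}\chi_k$. Define a row of $\mathcal X$ and the signal by
$$x_k=\begin{cases}\chi_k\sqrt{1-\chi_1s_\alpha},&k\in N_\alpha,\\ \chi_k,&k\notin N,\end{cases}\qquad\qquad\beta_0=n^{-1/2}\mathbf 1_J.\tag{2.1}$$

The vector $x$ is centred and isotropic. Integrating first over the signs in $N$ gives $Ee^{u^\top x}\le e^{\|u\|^2}$. The covariate $x_1$ is independent of the response and $x_J$ jointly. It is also independent of $x_N$.

However, $x_1$ and $s_\alpha$ together decide whether the group $N_\alpha$ is switched on. Observations in which it is on have higher leverage and count for less in the fit. Under this reweighting, $x_1$ is correlated with the part of the signal that the penalty leaves unfitted. The device of switching a group of signs by a common factor comes from the simulations in [LS24, Section 5.2].

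### 2.1 One block

For $g=1$ and $\ell=m$, the set $\{1\}\cup J\cup N$ is a block of size $2m+1$. All other blocks are singletons.

### 2.2 A sparse dependency graph

For general $g$, form cliques on $\{1\}\cup J$ and on each $J_\alpha\cup N_\alpha$. The maximum degree is $gm+\ell$.

To see that this is a dependency graph, let $U,V$ be disjoint and nonadjacent. One of them, say $V$, misses $\{1\}\cup J$. If $V$ meets $N_\alpha$, then $U$ misses $J_\alpha\cup N_\alpha$. Condition on all signs outside $V$ and outside these sets $J_\alpha\cup N_\alpha$. This determines $x_U$. The relevant products $\chi_1s_\alpha$ remain independent uniform signs, so the law of $x_V$ is unchanged.

## 3 Preliminaries

### 3.1 Assumptions

Fix $L\ge1$ and $\sigma,\lambda>0$, and let $p/n\to\kappa\in(0,\infty)$.

**Assumption 1.** $\mathcal X=X\Lambda^{1/2}$, where $\Lambda$ is diagonal with entries in $[1/L,L]$. The rows of $X$ are independent copies of a centred vector $x$ with $Exx^\top=I$ and $Ee^{u^\top x}\le e^{L\|u\|^2}$ for all $u$.

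**Assumption 2.** The vector $\mu=\sqrt n\Lambda^{1/2}\beta_0$ satisfies $\|\mu\|_\infty\le L$. The noise $\xi\sim N(0,\sigma^2I_n)$ is independent of $X$.

**Assumption 3.** For the Lasso, $\lambda\ge\lambda_0$, where $\lambda_0=\lambda_0(\kappa,L,\sigma)$ is sufficiently large.

These follow [LS24], with two differences. We need no limiting distribution for the signal, and we require Gaussian rather than sub-Gaussian noise. Let $\mathcal P_n(d)$ be the class of models satisfying Assumptions 1 and 2 in which $x$ is block dependent with parameter $d$.

### 3.2 The debiased statistic

Let $r=Y-\mathcal X\hat\beta$. Let $\widehat{\rm df}$ be the support size of $\hat\beta$ for the Lasso, and the trace of the hat matrix for ridge. With $X_j$ the $j$th column of $X$, put
$$Z_j=\frac{X_j^\top r+(n-\widehat{\rm df})\Lambda_{jj}^{1/2}(\hat\beta_j-\beta_{0,j})}{\|r\|}.$$
This is the standard pivot for $\beta_{0,j}$ under Gaussian designs [JM14, BZ23]. Its worst-case distance from the standard normal distribution function $\Phi$ is
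$$\mathcal E_n(d)=\sup_{\mathcal P_n(d)}\ \max_j\ \sup_t|P(Z_j\le t)-\Phi(t)|.$$

## 4 Main results

Assumptions 1–3 are in force, and $1\le d=d_n\le p$.

**Theorem 4.1.** *The following hold for both ridge and the Lasso.*

*(a) For every model in $\mathcal P_n(d)$, with probability at least $1-n^{-10}$,*
$$\|\hat\beta-\beta_0\|_\infty\le C\left(\sqrt{\frac{\log n}n}+\Big(\frac dn\Big)^{3/2}\right).$$

*(b) There are models in $\mathcal P_n(d)$ for which the reverse inequality, with $c$ in place of $C$, holds with probability tending to one.*

*(c) If $(n^2\log n)^{1/3}\ll d\ll n$, these models can be chosen so that the first covariate is independent of the response, $\beta_{0,1}=0$, and $\max_{j\ne1}|\hat\beta_j|/|\hat\beta_1|\to0$ in probability.*

**Theorem 4.2.** *For both ridge and the Lasso,*
$$c\min\{1,d^{3/2}/n\}-Cn^{-1/10}\ \le\ \mathcal E_n(d)\ \le\ Cd^{3/2}/n+Cn^{-1/10}.$$
*Thus $\mathcal E_n(d)\to0$ if and only if $d=o(n^{2/3})$. If $d\gg n^{2/3}$, there are models in $\mathcal P_n(d)$ with $\beta_{0,1}=0$ and $Z_1\to\infty$ in probability.*

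In the last case, the usual confidence interval for $\beta_{0,1}$ has coverage tending to zero. The next result concerns dependence without blocks, the second direction raised in [LS24, Section 8].

**Theorem 4.3.** *Fix $\delta>0$.*

*(a) If $x$ has a dependency graph of maximum degree at most $c\sqrt n$, then both estimators satisfy $\|\hat\beta-\beta_0\|_\infty\le n^{-1/2+\delta}$ w.o.p.*

*(b) If $d\ge n^{1/2+\delta}$, there is a model with $\beta_{0,1}=0$ and a dependency graph of maximum degree at most $d$ in which ridge satisfies $\hat\beta_1\ge cd/n$ and $Z_1\ge cd/\sqrt n$ w.o.p.*

So for ridge, the upper bounds of Theorems 4.1 and 4.2 become false if block size is replaced by degree.

## 5 Related Literature

The closest result is (1.1), which extends a bound of Han and Shen [HS23] for independent entries. Tsuda and Imaizumi [TI24] compare optimal values for blocks up to roughly $n^{1/4}$, and they take a sup-norm bound as an input when passing to the estimator. We know of no earlier improvement of (1.1), and no lower bound that grows with $d$.

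For Gaussian designs, debiasing in the proportional regime is developed in [JM14, BZ23, CMW23]. Liu [Liu24] studies the effect on the debiased Lasso of changing one column. Han [Han24] proves entrywise universality for independent entries and sufficiently regular penalties. Louart [Lou26] proves normality of projections for smooth losses with a quadratic penalty.

Other work allows dependent entries. The papers [YLTL26, ZLTL26] describe non-Gaussian effects on the normalized mean of the estimator and on test scores. The second covers the $\ell_1$ penalty, assuming a Poincaré inequality and a loss of bounded slope. Ma and Misiakiewicz [MM26] control resolvent entries when quadratic forms concentrate at the Gaussian rate. Our examples violate both of these concentration hypotheses. The Marchenko–Pastur law itself holds for all $d=o(n)$ [BVZ21], so the limiting spectrum does not detect our threshold.

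The exponent $2/3$ also appears in [BZ22], as the sparsity beyond which the debiased Lasso needs a degrees-of-freedom adjustment under Gaussian designs. The arithmetic is similar, but our bias remains after that adjustment.

Several ideas in our proofs are borrowed. Deleting a block comes from [LS24], and expressing residuals through leverages follows El Karoui [EK18]. Counting changes of the active set is used in [AZRM24]. Lemma 6.3 is an analogue of the Wegner and Minami estimates for random operators. Lemma 6.6 is a moment version of an inequality of Bousquet, Klochkov and Zhivotovskiy [BKZ20], and we use their dyadic proof.

## 6 Proofs

We first bound the number of coordinates near a kink of the penalty. This controls the effect of removing a block or a row. We then expand each debiased coordinate as a conditionally independent sum plus an explicit bias. All three theorems follow by estimating that bias.

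Enlarging $d$ if necessary, we assume until Section 6.4 that $x$ is block dependent with
$$\sqrt n\le d\le p,\qquad \gamma:=(d/n)^{1/3}.$$
The case $d=p$ places no restriction on the dependence.

### 6.1 Rescaling and perturbation estimates

Let $A=X/\sqrt n$, with columns $A_j$ and rows $a_i$. The vector $w=\sqrt n\Lambda^{1/2}(\hat\beta-\beta_0)$ minimizes
$$\tfrac12\|\xi-Aw\|^2+\sum_lf_l(\mu_l+w_l),\tag{6.1}$$
and $r=\xi-Aw$. For the Lasso, $f_l(t)=\tau_l|t|$ with $\tau_l=\lambda\Lambda_{ll}^{-1/2}$. For ridge, $f_l(t)=\tau_lt^2/2$ with $\tau_l=\lambda/\Lambda_{ll}$.

The optimality condition is $A_l^\top r\in\partial f_l(\mu_l+w_l)$. Let $\eta$ be the coordinatewise proximal map of the $f_l$, and put $z=\mu+w+A^\top r$ and $\Gamma=A^\top A$. Then
$$\mu+w=\eta(z),\qquad F(z):=z+(\Gamma-I)\eta(z)=A^\top Y.$$

We will modify (6.1) by deleting up to two rows, by setting some entries of those rows to zero, or by deleting columns. In each case we keep $\mu,\xi$ and recompute $Y=A\mu+\xi$. The superscript $-i$ denotes deletion of row $i$. The superscript $(U)$ denotes deletion of the columns in $U$, and we pad with zeros where needed. Problems obtained by deletion are models of the same kind, and the lemmas below apply to them unchanged.

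The singular value bound [Ver12, Theorem 5.39] states that a matrix with $n$ independent isotropic sub-Gaussian rows and $k$ columns has all singular values in $[\sqrt n-C\sqrt k-t,\sqrt n+C\sqrt k+t]$, except with probability $2e^{-ct^2}$. A union bound gives $c_0\le1/10$ and $C_0$, depending only on $\kappa,L$, such that w.o.p.
$$\|A\|\le C_0,\qquad\|\xi\|\le2\sigma\sqrt n,\qquad\|Au\|^2\ge\tfrac12\|u\|^2\ \text{ for all $c_0n$-sparse }u.\tag{6.2}$$
The same holds for the modified matrices. Deterministic estimates below are made on this event.

Always $\|r\|\le\|Y\|$. Hence, for the Lasso, at most $L\|A\|^2\|Y\|^2/\lambda^2$ indices satisfy $|A_l^\top r|=\tau_l$. We take $\lambda_0$ large enough that this is at most $c_0n/10$. The minimizer is then unique and $c_0n/10$-sparse.

Call a diagonal matrix $D$ *admissible* if $0\le D_l\le1$ with at most $c_0n$ nonzero entries (Lasso), or if $0\le D_l\le(1+\tau_l)^{-1}$ (ridge). Put
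$$G(D)=(I+(\Gamma-I)D)^{-1},\qquad K(D)=DG(D).$$

**Lemma 6.1.** *For admissible $D,D'$, we have $\|G(D)\|\le C$, the matrix $K(D)$ is symmetric positive semidefinite, and*
$$K(D')-K(D)=G(D)^\top HG(D).\tag{6.3}$$
*Here $\|H\|\le C$, and $H$ is supported on the rows and columns where $D$ and $D'$ differ.*

For two points $z,z'$, write $\eta(z)-\eta(z')=\bar D(z-z')$ with $\bar D$ a diagonal matrix of secant slopes. Whenever $\bar D$ is admissible,
$$z-z'=G(\bar D)(F(z)-F(z')),\qquad \eta(z)-\eta(z')=K(\bar D)(F(z)-F(z')).\tag{6.4}$$
Sparsity ensures admissibility in every use below.

From now on $D=\operatorname{diag}\eta'(z)$ at the solution, with $\eta'=0$ at a kink. Put $G=G(D)$, $K=K(D)$ and
$$q=1-\operatorname{tr}(AKA^\top)/n=1-\widehat{\rm df}/n.$$
For ridge, $K=(\Gamma+\operatorname{diag}\tau)^{-1}$. For the Lasso with support $S$, it is $(A_S^\top A_S)^{-1}$ padded with zeros.

Outside (6.2), we choose the minimizer of least norm and set $K=0$ if the inverse does not exist. Each problem's quantities then depend only on its own data, and $w,r$ have polynomially bounded moments.

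**Lemma 6.2.** *W.o.p., $\|w\|\le C\sqrt n$, $c\le q\le1$ and $c\sqrt n\le\|r\|\le C\sqrt n$. For the Lasso, the lower bound also holds for the restriction of $r$ to every set of at least $n/3$ rows.*

For the Lasso, define
$$\Delta(z';z)=\{l:|z_l'-z_l|\ge\big||z_l|-\tau_l\big|\}.$$
For ridge, let this set be empty. Outside it, $z_l'$ and $z_l$ lie in the same open affine piece of $\eta_l$.

**Lemma 6.3.** *Let $z$ be the solution, and let $V\subset[p]$ and $t_1,t_2>0$ be deterministic. If a random vector $z'$ satisfies $z'-z=u_1+u_2$ with $\|u_1\|_\infty\prec t_1$ and $\|u_2\|\prec t_2$, then*
$$|\Delta(z';z)\cap V|\prec1+|V|t_1+t_2^2/t_1^2.$$

**Lemma 6.4.** *Let $B$ be a block and $U$ a union of at most two blocks.*

*(a) W.o.p., $\|A_U^\top r^{(U)}\|+\|w-w^{(U)}\|\le C\sqrt d$. In particular $\|w_B\|\le C\sqrt d$.*

*(b) $\operatorname{rank}(K-K^{(U)})\prec n\gamma$.*

*(c) For $l\notin B$, the row segment $G_{lB}$ satisfies $\|G_{lB}\|\prec\gamma$.*

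*(d) $q(1+\operatorname{tr}K/n)=1+O_\prec(\gamma)$.*

Next fix a block $B$ and a set $\mathcal I$ of at most two rows. Mark with $\circ$ the problem without these rows, and put
$$\rho_i(a)=\frac{\xi_i-a^\top w^\circ}{1+a^\top K^\circ a}.$$
A *version* of the problem is obtained by setting the entries of $A$ in $\mathcal I'\times B$ to zero, for some possibly empty $\mathcal I'\subset\mathcal I$. For a version with rows $a_i$ and residual $r$, let $e_i=r_i-\rho_i(a_i)$.

**Lemma 6.5.** *For $i\in\mathcal I$ and any two versions, the second marked by primes,*
$$r_i\prec1,\qquad r_i-r_i'\prec\sqrt{d/n},\qquad e_i\prec n^{-1/2},\qquad e_i-e_i'\prec\gamma n^{-1/2}.$$
*Moreover, $\|w-w^\circ\|_\infty\prec n^{-1/4}$ and $\operatorname{tr}K-\operatorname{tr}K^\circ\prec\sqrt n$.*

The bound on $e_i$ alone would leave an error of order one in $Z_j$. The extra factor $\gamma$ in the bound on $e_i-e_i'$ is what permits a limit theorem.

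**Lemma 6.6.** *Let $\zeta_0,\dots,\zeta_n$ be independent, and let $E_i$ integrate out $\zeta_i$. Let $\psi_1,\dots,\psi_n$ be functions of them with polynomially bounded moments. Suppose that $E_i\psi_i=0$, $\psi_i\prec\gamma n^{-1/2}$, and $(1-E_k)\psi_i\prec\gamma/n$ for $k\in[n]\setminus\{i\}$. Then $\sum_i\psi_i\prec\gamma$.*

### 6.2 Expansion of one coordinate

For deterministic $w$ and $K\succeq0$, and a fresh row $x$, define
$$Q=1+\frac{x^\top Kx}n,\qquad\bar Q=1+\frac{\operatorname{tr}K}n,\qquad \mathsf b_j(w,K)=E_x\Big[x_j\,(x^\top w)\Big(\frac1{\bar Q}-\frac1Q\Big)\Big].$$
For $j$ in the block $B$, put
$$h_j=A_j^\top r^{(B)},\qquad b_j=\frac1n\sum_i\mathsf b_j(w^{-i},K^{-i}),\qquad\bar q=\frac1n\sum_i\frac1{1+\operatorname{tr}K^{-i}/n}.$$

**Proposition 6.7.** *W.o.p. $c\le\bar q\le1$. Moreover, $\bar q-q\prec\gamma$ and*
$$A_j^\top r+\bar qw_j=h_j+b_j+O_\prec(\gamma).\tag{6.5}$$

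*Proof.* The claims about $\bar q$ follow from Lemmas 6.1, 6.4(d) and 6.5.

Let $\check a_i$ be $a_i$ with its entries in $B$ set to zero. Let $r^{[i]}$ be the residual after replacing $a_i$ by $\check a_i$, and define $r^{[i,k]}$ similarly for two rows. Then
$$A_j^\top r-h_j=\sum_iA_{ij}(r_i^{[i]}-r_i^{(B)})+\sum_iA_{ij}(r_i-r_i^{[i]}).$$

**Step 1: The first sum.** Call its terms $\psi_i$. Let $\zeta_i=A_{iB}$, and let $\zeta_0$ contain the remaining data. Then $E_i\psi_i=0$.

Apply Lemma 6.5 with $\mathcal I=\{i\}$, both to the full problem and to the problem without $B$. It expresses $r_i^{[i]}$ and $r_i^{(B)}$ as fractions evaluated at $\check a_i$, up to $O_\prec(n^{-1/2})$. By Lemma 6.4(a), their numerators differ by $O_\prec(\sqrt{d/n})$. Their denominators differ by $\check a_i^\top M\check a_i$, where $M$ is independent of $a_i$, has bounded norm, and has rank $O_\prec(n\gamma)$. Diagonalizing $M$ bounds this by $O_\prec(\gamma)$. Hence $\psi_i\prec\gamma n^{-1/2}$.

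With $\mathcal I=\{i,k\}$, Lemma 6.5 gives $r_i^{[i]}-r_i^{[i,k]}\prec\gamma n^{-1/2}$, because the two versions have the same $i$th row. As $r^{[i,k]}$ and $r^{(B)}$ do not involve $\zeta_k$, we get $(1-E_k)\psi_i\prec\gamma/n$. By Lemma 6.6, the first sum is $O_\prec(\gamma)$.

**Step 2: Centring the second sum.** Now take $\zeta_i=(a_i,\xi_i)$ and
$$\psi_i=(1-E_i)[A_{ij}(r_i-r_i^{[i]})].$$
Lemma 6.5 gives $\psi_i\prec\gamma n^{-1/2}$ and
$$r_i-r_i^{[i]}=\rho_i(a_i)-\rho_i(\check a_i)+O_\prec(\gamma n^{-1/2}).\tag{6.6}$$
For $\mathcal I=\{i,k\}$, the main term does not involve $\zeta_k$. So Lemma 6.6 again gives $\sum_i\psi_i\prec\gamma$.

**Step 3: The conditional means.** Use (6.6) with $\mathcal I=\{i\}$. We have $E_i[A_{ij}\rho_i(\check a_i)]=0$, and the term of $A_{ij}\rho_i(a_i)$ containing $\xi_i$ has mean zero. Writing $Q^{-i}=1+x^\top K^{-i}x/n$, we obtain
$$A_j^\top r+\frac1n\sum_iE_x\Big[\frac{x_j\,x^\top w^{-i}}{Q^{-i}}\Big]=h_j+O_\prec(\gamma).\tag{6.7}$$
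The $i$th expectation equals $w_j^{-i}/(1+\operatorname{tr}K^{-i}/n)-\mathsf b_j(w^{-i},K^{-i})$. Since $w_j^{-i}-w_j\prec n^{-1/4}\le\gamma$, this proves (6.5). ∎

### 6.3 Size of the bias

**Lemma 6.8.** *W.o.p., $\max_j|b_j|\le Cd^{3/2}/n$.*

For the design (2.1), put
$$t_\alpha=\sum_{l\in N_\alpha}K_{ll},\qquad\Theta=-\sum_\alpha t_\alpha\sum_{k\in J_\alpha}w_k,\qquad\omega_m=\frac1mE\Big|\sum_{k=1}^m\chi_k\Big|\asymp m^{-1/2}.$$

**Lemma 6.9.** *In the design (2.1), if $0\preceq K\preceq CI$ and $\|w\|\le C\sqrt n$, then*
$$\mathsf b_1(w,K)=\frac{\omega_m\Theta}{n\bar Q^2}+O\big(\sqrt{g/n}+g\ell^2n^{-3/2}\big).$$
*If also $g=1$ and $j\ne1$, then $|\mathsf b_j(w,K)|\le C(1+\ell^2n^{-3/2}+\ell\|w\|_\infty/n)$.*

**Lemma 6.10.** *In the design (2.1), the solution satisfies $\Theta\ge c\,g\ell m$ w.o.p. in each of these cases:*

*(i) either estimator, with $g=1$ and $\sqrt n\le\ell=m\le c_0n/5$;*

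*(ii) ridge, with $gm\ge\sqrt n$ and $\ell\ge n^{1/2+\delta}$ for a fixed $\delta>0$.*

Apply the last two lemmas with each row deleted in turn. In both cases, w.o.p.,
$$b_1\ge c\,g\ell\sqrt m/n-C\big(\sqrt{g/n}+g\ell^2n^{-3/2}\big).\tag{6.8}$$

Given $d\ge n^{3/5}$, take the design of Section 2.1 with $m$ the largest odd integer satisfying $2m+1\le d$ and $m\le c_1n$. For a small enough constant $c_1$, (6.8) gives
$$b_1\ge c\,d^{3/2}/n\quad\text{w.o.p.}\tag{6.9}$$
We call this the *extremal model*.

### 6.4 Proofs of the theorems

*Proof of Theorem 4.1.* For (a) we may replace $d$ by $\max\{d,\lceil\sqrt n\rceil\}$.

The optimality condition gives $A_j^\top r+\bar qw_j=\pi_jw_j+O(1)$. Here $\pi_j=\bar q$ for the Lasso and $\pi_j=\bar q+\tau_j$ for ridge, so $c\le\pi_j\le C$. Separating the cases $d\le n^{3/4}$ and $d>n^{3/4}$ shows that $n^{1/13}\gamma=o(1+d^{3/2}/n)$. Thus w.o.p., uniformly in $j$,
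$$\pi_jw_j=h_j+b_j+O(1)+o(d^{3/2}/n).\tag{6.10}$$
The column $A_j$ is independent of $r^{(B)}$. Conditionally, $h_j$ is therefore sub-Gaussian with variance proxy $C\|r^{(B)}\|^2/n$. Hence $\max_j|h_j|\le C\sqrt{\log n}$ with probability at least $1-n^{-11}$. Lemma 6.8 now gives (a).

For (b), suppose first that $d^{3/2}/n\ge\sqrt{\log n}$, and use the extremal model. Since $h_1=O_P(1)$, (6.9) and (6.10) give $w_1\ge cd^{3/2}/n$ with probability tending to one.

Otherwise use i.i.d. Gaussian entries, and apply (6.10) with $\lceil\sqrt n\rceil$ coordinates regarded as one block $B$. Given $r^{(B)}$, the $h_j$ with $j\in B$ are independent centred normals with variance at least $c$. So $\|w\|_\infty\ge c\sqrt{\log n}$ with probability tending to one.

For (c), use the extremal model. By (a) and Lemma 6.5, $\max_i\|w^{-i}\|_\infty\le Cd^{3/2}/n$ with probability tending to one. Since $d=o(n)$, Lemma 6.9 then gives $\max_{j\ne1}|b_j|=o(d^{3/2}/n)$. By (6.10), $\max_{j\ne1}|\mu_j+w_j|=o(d^{3/2}/n)$, while $w_1\ge cd^{3/2}/n$. ∎

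*Proof of Theorem 4.2.* The function $\mathcal E_n$ is nondecreasing and at most one. It therefore suffices to prove the two inequalities for $n^{3/5}\le d\le n^{2/3}$. In this range $\gamma\le n^{-1/9}$ and $w_j,h_j,b_j\prec1$.

Put $\theta=\|r^{(B)}\|/\sqrt n$, which lies in $[c,C]$ w.o.p. Lemma 6.4(a) gives $\|r\|/\sqrt n=\theta+O(\sqrt{d/n})$. By Proposition 6.7,
$$Z_j=\frac{A_j^\top r+qw_j}{\|r\|/\sqrt n}=\frac{h_j}\theta+\frac{b_j}\theta+O_\prec(n^{-1/9}).$$
Given $r^{(B)}$, the variable $h_j/\theta$ is a sum of independent centred terms with total variance one. Lemma 6.5 gives $\|r^{(B)}\|_\infty\prec1$. By the Berry–Esseen theorem, the distribution function of $h_j/\theta$ is within $O(n^{-1/3})$ of $\Phi$.

Lemma 6.8 now gives the upper bound. In the extremal model, (6.9) gives
$$P(Z_1\le0)\le\Phi(-cd^{3/2}/n)+Cn^{-1/10},$$
which proves the lower bound.

Finally, let $d\gg n^{2/3}$. In the extremal model, $w_1\to\infty$ in probability by (6.10). Since $\mu_1=0$, we have $A_1^\top r\ge0$ when $w_1>0$. Then $Z_1\ge cw_1$ by Lemma 6.2. ∎

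*Proof of Theorem 4.3.* We use Section 6.2 with the single block $[p]$. Then $\gamma\asymp1$ and $h_j=A_j^\top\xi\prec1$. In this proof $d$ denotes the bound on the degree.

(a) Fix $w$ and $0\preceq K\preceq CI$. Setting $x_V$ to zero changes $Q$ by
$$\big(2x_V^\top(Kx)_V-x_V^\top K_{VV}x_V\big)/n,$$
which has $L^4$ norm at most $C|V|/n$. The same bound holds for the change in $1/Q$.

Let $\mathcal N_j$ be the closed neighbourhood of $j$. The variable $x_j$ is centred and independent of $x_{-\mathcal N_j}$. Taking $V=\mathcal N_j$ therefore gives
$$\big|E[x_j\,x_{-\mathcal N_j}^\top w_{-\mathcal N_j}/Q]\big|\le Cd\|w\|/n.$$
For $k\in\mathcal N_j$, taking $V=\mathcal N_j\cup\mathcal N_k$ gives $E[x_jx_k/Q]=\mathbf 1_{j=k}E[1/Q]+O(d/n)$. Hence
$$E[x_j\,x^\top w/Q]=w_jE[1/Q]+O\big(d\|w\|/n+d^2\|w\|_\infty/n\big),$$
and $E[1/Q]\ge1/\bar Q\ge c$.

Insert this in (6.7), and use the optimality condition and Lemma 6.5. For $d\le\sqrt n$ we get
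$$\|w\|_\infty\le O_\prec(1)+C(d^2/n)\|w\|_\infty.$$
If $d\le c\sqrt n$ with $c$ small, the last term can be absorbed.

(b) Decreasing $d$ by a constant factor, assume $d\le n\min\{1,\kappa/2\}$. In Section 2.2 take $g=\lfloor n/d\rfloor$, $\ell=\lfloor c_2d\rfloor$, and $m$ the largest odd integer at most $d/(2g)$. For small $c_2$, the sets fit in $[p]$ and the degree is at most $d$.

Since $m\asymp d^2/n$, (6.8) gives $b_1\ge(cc_2-Cc_2^2)d/\sqrt n-o(1)$. Fix $c_2$ small. Then (6.5) gives $w_1\ge cd/\sqrt n$ w.o.p., and $Z_1\ge cw_1$ as before. ∎

## 7 Discussion

Under Assumptions 1–3, the factor $\sqrt d$ in (1.1) can be dropped exactly when $d=O((n^2\log n)^{1/3})$. The Gaussian calibration of $Z_j$ is uniformly valid exactly when $d=o(n^{2/3})$. These results concern single coordinates, and they do not determine the range of $d$ in which the averaged risk is universal.

Some restrictions remain. Our proof of Lemma 6.3 uses the Gaussian density of the noise, and we do not treat small Lasso penalties. The term $n^{-1/10}$ has not been optimized. For dependency graphs, we have not proved normality of $Z_j$ below degree $\sqrt n$, and our counterexample is proved only for ridge.

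## References

- [AZRM24] A. Auddy, H. Zou, K. Rahnama Rad, A. Maleki. Approximate leave-one-out cross validation for regression with $\ell_1$ regularizers. AISTATS, 2024.
- [BKZ20] O. Bousquet, Y. Klochkov, N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. COLT, 2020.
- [BVZ21] J. Bryson, R. Vershynin, H. Zhao. Marchenko–Pastur law with relaxed independence conditions. arXiv:1912.12724.
- [BZ22] P. Bellec, C.-H. Zhang. De-biasing the lasso with degrees-of-freedom adjustment. *Bernoulli* 28, 2022.
- [BZ23] P. Bellec, C.-H. Zhang. De-biasing convex regularized estimators and interval estimation in linear models. arXiv:1912.11943.
- [CMW23] M. Celentano, A. Montanari, Y. Wei. The Lasso with general Gaussian designs with applications to hypothesis testing. arXiv:2007.13716.
- [EK18] N. El Karoui. On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. *Probab. Theory Related Fields* 170, 2018.
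- [Han24] Q. Han. Entrywise dynamics and universality of general first order methods. arXiv:2406.19061.
- [HS23] Q. Han, Y. Shen. Universality of regularized regression estimators in high dimensions. arXiv:2206.07936.
- [JM14] A. Javanmard, A. Montanari. Hypothesis testing in high-dimensional regression under the Gaussian random design model: asymptotic theory. *IEEE Trans. Inform. Theory* 60, 2014.
- [Liu24] J. Liu. Stability of a generalized debiased Lasso with applications to resampling-based variable selection. arXiv:2405.03063.
- [Lou26] C. Louart. A central limit theorem for regularized M-estimators. arXiv:2608.15034.
- [LS24] S. Lahiry, P. Sur. Universality in block dependent linear models with applications to nonparametric regression. arXiv:2401.00344.
- [MM26] R. Ma, T. Misiakiewicz. The anisotropic local law for sample covariance matrices under quadratic-form concentration. arXiv:2609.09440.
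- [TI24] T. Tsuda, M. Imaizumi. Universality of estimators for high-dimensional linear models with block dependency. arXiv:2410.19244.
- [Ver12] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.
- [YLTL26] C. Yaakoubi, C. Louart, M. Tiomoko, Z. Liao. Characterization of Gaussian universality breakdown in high-dimensional empirical risk minimization. arXiv:2604.03146.
- [ZLTL26] T. Zhang, C. Louart, M. Tiomoko, Z. Liao. An asymptotic one-sample surrogate for non-Gaussian ERM with general convex regularization. arXiv:2611.27754.

## A Proof of the Lemmas

We repeatedly use monotonicity of $\partial f_l$. For two problems that share the column $A_l$, it gives
$$(w_l-w_l')\,A_l^\top(r-r')\ge0.\tag{A.1}$$
For ridge, the left side equals $\tau_l(w_l-w_l')^2$.

### A.1 Basic estimates

*Proof of Lemma 6.1.* Suppose $u+(\Gamma-I)Du=v$. Pairing with $Du$ gives
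$$u^\top D(I-D)u+\|ADu\|^2=v^\top Du.$$
By admissibility, the left side is at least $c\|Du\|^2$. So $\|Du\|\le C\|v\|$, and then $\|u\|\le C\|v\|$.

Write $G,K,G',K'$ for the matrices at $D,D'$. Then $K=G^\top(D-D^2+D\Gamma D)G\succeq0$. With $P=D'-D$, the symmetry $K=G^\top D$ gives $K'-K=G^\top PG'$. Also $G'=G-G'(\Gamma-I)PG$. Thus (6.3) holds with $H=P-PG'(\Gamma-I)P$. ∎

*Proof of Lemma 6.2.* For the Lasso, $\mu+w$ is sparse and $\|A(\mu+w)\|\le2\|Y\|$. This bounds $w$ and $q$.

Condition on $A$. Fix a set of at least $n/3$ rows and a set of at most $c_0n/10$ columns. On those rows, the distance from $Y$ to the span of those columns is the norm of a shifted Gaussian vector in dimension at least $n/4$. For small $\epsilon$, it is below $\epsilon\sqrt n$ with probability at most $(C\epsilon)^{n/4}$. A union bound over the $2^{n+p}$ choices gives the lower bound on $r$.

For ridge, comparison with the zero estimate bounds $w$. Also $r=(I-AKA^\top)Y$, and
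$$I-AKA^\top=(I+A\operatorname{diag}(\tau)^{-1}A^\top)^{-1}\succeq cI.$$
The same Gaussian estimate gives $\|Y\|\ge c\sqrt n$, and the claims follow. ∎

*Proof of Lemma 6.3.* Only the Lasso needs proof. Condition on a matrix $A$ satisfying (6.2), and fix a set $W$ of $k$ coordinates, with $k$ constant.

Consider two noise vectors of norm at most $2\sigma\sqrt n$ that differ by $Av$, where $v$ is supported on $W$. Mark the second solution by $*$, and put $u=v-(w-w^*)$. Then $r-r^*=Au$, and $u$ is sparse. By (A.1) outside $W$,
$$\tfrac12\|u\|^2\le\langle u,A^\top(r-r^*)\rangle\le\|u\|\,\|A_W^\top(r-r^*)\|.$$
Both $\eta_l$ and $\mathrm{id}-\eta_l$ are 1-Lipschitz. Therefore
$$\|v\|\le\|u\|+\|w_W-w_W^*\|\le3\|z_W-z_W^*\|.$$

Now write $\xi=\xi^\perp+A_Wv$, with $\xi^\perp$ orthogonal to the columns of $A_W$, and condition on $\xi^\perp$. The density of $v\in\mathbb R^k$ is at most $C_k$. Consider those $v$ for which $\|\xi\|\le2\sigma\sqrt n$ and $||z_l|-\tau_l|\le t$ for all $l\in W$. By the last display, they are covered by $2^k$ sets of diameter at most $6t\sqrt k$. So this event has probability at most $C_kt^k$.

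Let $M(t)=\#\{l\in V:||z_l|-\tau_l|\le t\}$. On the event (6.2), its $k$th factorial moment is at most $C_k(|V|t)^k$. Hence $M(t)\prec1+|V|t$.

Finally, w.o.p. each $l\in\Delta(z';z)\cap V$ either is counted by $M(2n^\delta t_1)$ or satisfies $|u_{2,l}|>t_1$. At most $\|u_2\|^2/t_1^2$ indices are of the second kind. ∎

### A.2 Removing blocks and rows

*Proof of Lemma 6.4.* (a) Given $(A_{-U},\xi)$, the vector $A_U^\top r^{(U)}$ is sub-Gaussian with variance proxy $C\|r^{(U)}\|^2/n$. Its dimension is at most $2d$, so its norm is at most $C\sqrt d$ w.o.p.

If $|U|>c_0n/2$, the other bound follows from Lemma 6.2. Otherwise put $u=w-w^{(U)}$, so that $\langle u,A^\top(r-r^{(U)})\rangle=-\|Au\|^2$. Use (A.1) outside $U$. Inside $U$, use $w_lA_l^\top r\ge-C|w_l|$, with an extra term $\tau_lw_l^2$ for ridge. By (6.2) for the Lasso, and by the quadratic terms for ridge,
$$c\|u\|^2\le\|u\|\big(\|A_U^\top r^{(U)}\|+C\sqrt d\big).$$

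(b) By (a), $\|z_{-U}-z^{(U)}\|\le C\sqrt d$. Apply Lemma 6.3 to the problem without $U$, with $u_1=0$, $t_1=\gamma$ and $t_2=\sqrt d$. It shows that outside $U$, the matrices $D$ and $D^{(U)}$ differ on a set $\Delta$ with
$$|\Delta|\prec n\gamma+d/\gamma^2=2n\gamma.$$
Since $K^{(U)}=K(D^{(U)})$ and $|U|\le Cn\gamma$, (6.3) proves (b). It follows that $q-q^{(U)}\prec\gamma$.

(c) Let $D^*$ be $D$ with its entries in $U$ set to zero. Put $R=I-AK(D^*)A^\top$ and $R_0=I-AK^{(U)}A^\top$. The Schur complement formula gives
$$(G_{UU})^{-1}=I-D_U+A_U^\top RA_UD_U.\tag{A.2}$$

Condition on $(A_{-U},\xi)$, which determines $R_0$ and $G^{(U)}$. For a unit vector $v$, the entries of $\sqrt nA_Uv$ are independent, centred and sub-Gaussian with variance one. The Hanson–Wright inequality gives
$$P\big(|v^\top A_U^\top R_0A_Uv-\operatorname{tr}R_0/n|>t\big)\le2e^{-cn\min(t,t^2)}.$$
Taking a net yields $\|A_U^\top R_0A_U-q^{(U)}I\|\le C\sqrt{d/n}$ w.o.p.

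Next let $M=G^{(U)}A_{-U}^\top A_U$. For unit vectors $u,v$, the variable $u^\top Mv$ is conditionally sub-Gaussian with variance proxy $C/n$. Take nets for $v$ and for $k$-sparse $u$. W.o.p., for all $k$, every submatrix of $M$ with $k$ rows has squared norm at most $C(k\log n+d)/n$. Applying (6.3) to $A_{-U}$ now gives
$$\|A_U^\top(R-R_0)A_U\|\le C(|\Delta|\log n+d)/n\prec\gamma.$$

So the right side of (A.2) is $I-(1-q)D_U+O_\prec(\gamma)$ in norm. Since $q\ge c$ and $\|G\|\le C$,
$$\|G_{UU}-(I-(1-q)D_U)^{-1}\|\prec\gamma.\tag{A.3}$$
The comparison matrix is diagonal. Taking $U$ to be the union of $B$ and the block of $l$ proves (c).

(d) By (A.3), $1-(1-D_l)G_{ll}=qK_{ll}+O_\prec(\gamma)$ for every $l$. Since $\Gamma K=I-(I-D)G$, summing over $l$ gives $n(1-q)=q\operatorname{tr}K+O_\prec(n\gamma)$. ∎

*Proof of Lemma 6.5.* Here $F$, $G(\cdot)$ and $K(\cdot)$ refer to the design without the rows in $\mathcal I$. Where a secant slope is undetermined, we set it to $D_l^\circ$. The rows in $\mathcal I$ are independent of all quantities marked $\circ$.

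**Step 1: Coordinates that may cross a kink.** For a version, put $v=\sum_{i\in\mathcal I}r_ia_i$. Optimality gives $F(z)-F(z^\circ)=v$. Hence $w-w^\circ=K(\bar D)v$, and
$$r_i+\sum_{k\in\mathcal I}a_i^\top K(\bar D)a_k\,r_k=\xi_i-a_i^\top w^\circ\prec1.$$
Since $K(\bar D)\succeq0$, it follows that $r_i\prec1$ and $\|w-w^\circ\|\prec1$.

Put $\tilde z=z^\circ+G^\circ v$. Independence gives $\|G^\circ a_i\|_\infty\prec n^{-1/2}$, so $\|\tilde z-z^\circ\|_\infty\prec n^{-1/2}$. By Lemma 6.3, $|\Delta(\tilde z;z^\circ)|\prec\sqrt n$. The vector
$$u=\eta(\tilde z)-\eta(z^\circ)-D^\circ(\tilde z-z^\circ)$$
is supported on this set, so $\|u\|\prec n^{-1/4}$. The secant matrix between $\tilde z$ and $z$ is admissible, and $F(\tilde z)-F(z)=(\Gamma^\circ-I)u$. By (6.4), $\|z-\tilde z\|\prec n^{-1/4}$. This proves the bound on $\|w-w^\circ\|_\infty$.

Let $\Delta$ be the union of the sets $\Delta(z;z^\circ)$ over the at most four versions. Apply Lemma 6.3 with $t_2=n^{-1/4}$, first with $t_1=n^{-1/2}$ and then with $t_1=n^{-1/2}/\gamma$. Since $d=n\gamma^3$,
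$$|\Delta|\prec\sqrt n,\qquad|\Delta\cap B|\prec\gamma^2\sqrt n.\tag{A.4}$$
The matrix $K-K^\circ$ has bounded norm and rank at most $|\Delta|+2$, which proves the trace bound.

Each entry $(G^\circ(a_i-a_i'))_l$ is conditionally sub-Gaussian with variance proxy $C\|G^\circ_{lB}\|^2/n$. So (A.4) and Lemma 6.4(c) give
$$\|(G^\circ a_i)_\Delta\|\prec n^{-1/4},\qquad\|(G^\circ(a_i-a_i'))_\Delta\|\prec\gamma n^{-1/4}.\tag{A.5}$$

**Step 2: Distance between versions.** Let their designs be $\mathsf A$ and $\mathsf A'$, and put $\Xi=\mathsf A-\mathsf A'$. This matrix is supported on $\mathcal I\times B$, and $\|\Xi\|\prec\sqrt{d/n}$. Independence and $\|w_B^\circ\|\le C\sqrt d$ give $\|\Xi w^\circ\|\prec\sqrt{d/n}$. By Step 1, also $\|\Xi w'\|\prec\sqrt{d/n}$.

With $F_{\mathsf A}$ the map for the design $\mathsf A$, subtracting the optimality conditions gives
$$F_{\mathsf A}(z)-F_{\mathsf A}(z')=\Xi^\top r'-\mathsf A^\top\Xi w'.$$
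Thus $\|w-w'\|\prec\sqrt{d/n}$ by (6.4). Since $r-r'=-\mathsf A(w-w')-\Xi w'$, also $\|r-r'\|\prec\sqrt{d/n}$. Together with (A.5), this gives
$$\|(G^\circ v)_\Delta\|\prec n^{-1/4},\qquad\|(G^\circ(v-v'))_\Delta\|\prec\gamma n^{-1/4}.\tag{A.6}$$

**Step 3: The remainder.** Put $\varrho=w-w^\circ-K^\circ v$. By (6.4),
$$\varrho=(K(\bar D)-K^\circ)v,\qquad\varrho-\varrho'=(K(\tilde D)-K^\circ)(v-v'),$$
where $\tilde D$ is the secant matrix between $z$ and $z'$. Both $\bar D$ and $\tilde D$ agree with $D^\circ$ outside $\Delta$. So (6.3), (A.5) and (A.6) give $a_i^\top\varrho\prec n^{-1/2}$ and
$$a_i^\top\varrho-a_i'^\top\varrho'=(a_i-a_i')^\top\varrho+a_i'^\top(\varrho-\varrho')\prec\gamma n^{-1/2}.$$

Substituting $w=w^\circ+K^\circ v+\varrho$ in $r_i=\xi_i-a_i^\top w$ yields
$$e_i=-\frac{a_i^\top\varrho+\sum_{k\in\mathcal I\setminus\{i\}}(a_i^\top K^\circ a_k)\,r_k}{1+a_i^\top K^\circ a_i}.$$
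For $k\ne i$, independence of the two rows gives $a_i^\top K^\circ a_k\prec n^{-1/2}$. It also shows that this quantity changes between versions by $O_\prec(\sqrt d/n)$. The denominator is at least one. Both it and $r_k$ change by $O_\prec(\sqrt{d/n})$. Since $\sqrt{d/n}\le C\gamma$, the bounds on $e_i$ and $e_i-e_i'$ follow. ∎

*Proof of Lemma 6.6.* Add zero terms so that the number of terms is a power of two. Fix $\delta>0$ and a moment $\nu\ge2$. For each $i$, consider the dyadic interval of length $2^s$ containing $i$. Let $\psi_i^s$ be $\psi_i$ with all variables indexed by this interval, except $\zeta_i$, integrated out.

The difference $\psi_i^s-\psi_i^{s+1}$ is a sum of $2^s$ martingale differences, each a conditional expectation of some $(1-E_k)\psi_i$. By Burkholder's inequality, its $L^\nu$ norm is at most $C_\nu2^{s/2}n^\delta\gamma/n$.

As $i$ runs over one interval of length $2^s$, these differences are independent and centred given the variables outside the interval. Their sum therefore has norm at most $C_\nu2^sn^\delta\gamma/n$. Adding over intervals and scales gives $C_\nu n^\delta\gamma\log n$.

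The terms left at the top scale are independent and centred given $\zeta_0$. Their sum has norm at most $C_\nu n^\delta\gamma$. ∎

### A.3 Estimates of the bias

*Proof of Lemma 6.8.* Let $j\in B$. By Lemmas 6.1, 6.2 and 6.4(a), it suffices to bound $\mathsf b_j(w,K)$ when $\|K\|\le C$, $\|w\|\le C\sqrt n$ and $\|w_B\|\le C\sqrt d$. Write $Q=Q_0+V+2W$, where
$$Q_0=1+\frac{x_{-B}^\top K_{-B,-B}x_{-B}}n,\qquad V=\frac{x_B^\top K_{BB}x_B}n,\qquad W=\frac{x_B^\top K_{B,-B}x_{-B}}n.$$
Then $V\ge0$, $\|V\|_{L^4}\le Cd/n$ and $\|W\|_{L^2}\le C\sqrt d/n$.

As in [BVZ21], $\operatorname{Var}Q_0\le Cd/n$. Indeed, the terms within blocks $B'$ are independent with variances at most $C|B'|^2/n^2$. The terms between blocks are orthogonal, with total variance at most $2\operatorname{tr}(K^2)/n^2$.

Replacing $Q$ by $Q_0+V$ changes $\mathsf b_j$ by at most $C\sqrt{d/n}$. Put $\phi(t,V)=1/t-1/(t+V)$. For $t\ge1$, we have $0\le\phi\le V$ and $|\partial_t\phi|\le2V$. By independence and isotropy,
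$$\mathsf b_j=w_j\big(1/\bar Q-E[1/Q_0]\big)+E[x_j(x^\top w)\phi(Q_0,V)]+O(\sqrt{d/n}).$$
The first term is at most $|w_j|(|\bar Q-EQ_0|+\operatorname{Var}Q_0)\le Cd^{3/2}/n$ in absolute value.

In the second term, $x_B^\top w_B$ contributes at most $C\|w_B\|d/n$. The contribution of $x_{-B}^\top w_{-B}$ would vanish if $Q_0$ were replaced by $EQ_0$. It is therefore at most
$$2E[|x_j|V]\;E\big[|x_{-B}^\top w_{-B}|\,|Q_0-EQ_0|\big]\le C\frac dn\sqrt n\sqrt{\frac dn}=\frac{Cd^{3/2}}n.$$
Finally, $\sqrt{d/n}\le d^{3/2}/n$ because $d\ge\sqrt n$. ∎

*Proof of Lemma 6.9.* In this design,
$$Q-\bar Q=-\frac{\chi_1}n\sum_\alpha s_\alpha t_\alpha+W,\qquad W=\frac1n\sum_{k\ne l}K_{kl}x_kx_l.$$
The first term has $L^4$ norm at most $C\ell\sqrt g/n$. The Khintchine inequalities for linear and quadratic forms, applied first to the signs in $N$, give $\|W\|_{L^4}\le Cn^{-1/2}$. Now
$$\frac1{\bar Q}-\frac1Q=\frac{Q-\bar Q}{\bar Q^2}-\frac{(Q-\bar Q)^2}{Q\bar Q^2}.$$
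Since $|x_j|\le\sqrt2$, Cauchy–Schwarz gives
$$\mathsf b_j=\bar Q^{-2}E[x_j(x^\top w)(Q-\bar Q)]+O(g\ell^2n^{-3/2}+n^{-1/2}).\tag{A.7}$$

Take $j=1$. We have $E[s_\alpha x_k]=\omega_m\mathbf 1_{k\in J_\alpha}$, so the first term of $Q-\bar Q$ contributes $\omega_m\Theta/n$ to the expectation. For the term $W$, a moment vanishes unless every index in $N$ occurs an even number of times. The remaining moments give
$$E[x_1(x^\top w)W]=\frac2n\Big(\sum_{k\ne1}K_{1k}w_k-\omega_m\sum_\alpha\mathbf 1^\top K_{J_\alpha N_\alpha}w_{N_\alpha}\Big).$$
This is $O(\sqrt{g/n})$, because $\omega_m\sqrt m\le1$ and $\sum_\alpha\|w_{N_\alpha}\|\le\sqrt g\|w\|$.

Now take $g=1$ and $j\ne1$. The moment $E[x_jx_k\chi_1s_1]$ vanishes unless $j\in J$ and $k=1$, or $j=k\in N$. In those cases it is at most one in absolute value. So the first term of $Q-\bar Q$ contributes $O(\ell\|w\|_\infty/n)$ to (A.7). By Cauchy–Schwarz, $W$ contributes $O(1)$. ∎

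*Proof of Lemma 6.10.* Here $\mu=\mathbf 1_J$ and $\tau_l=\lambda$.

**Ridge.** We have $cI\preceq K\preceq CI$ and $w=K(A^\top\xi-\lambda\mu)$. The vector $u=\sum_\alpha t_\alpha\mathbf 1_{J_\alpha}$ depends only on $A$. Hence
$$\Theta=-u^\top w=\lambda u^\top K\mu+O_\prec(\ell\|\mu\|),\qquad\|\mu\|^2=gm.$$
If $g=1$, then $u=t_1\mu$ with $t_1\ge c\ell$, and the claim follows.

In case (ii), the $t_\alpha$ have a common mean $\bar t\ge c\ell$ by symmetry. Changing one row changes $t_\alpha$ by at most $2/\lambda$. The bounded differences inequality gives $t_\alpha-\bar t\prec\sqrt n$. Thus $\|u-\bar t\mu\|=o(\ell\|\mu\|)$ w.o.p., and the claim follows again.

**Lasso.** It suffices to prove that $\sum_{k\in J}w_k\le-m/2$ and $t_1\ge cm$.

For the first inequality, let $B=\{1\}\cup J\cup N$, $\hat\mu=\mu+w$ and $u=\hat\mu-w^{(B)}$. Then $u$ is $c_0n$-sparse and $r-r^{(B)}=A\mu-Au$. Use (A.1) outside $B$, and $\hat\mu_lA_l^\top r=\lambda|\hat\mu_l|$ inside $B$. This gives, w.o.p.,
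$$\tfrac12\|u\|^2+\lambda\|\hat\mu_B\|_1\le\langle Au,A\mu\rangle+\|u\|\,\|A_B^\top r^{(B)}\|\le C_1\sqrt m\,\|u\|.$$
The constant $C_1$ does not depend on $\lambda$, because $\|r^{(B)}\|\le\|\xi\|$. Hence $\|\hat\mu_B\|_1\le C_1^2m/(2\lambda)$. Taking $\lambda_0\ge C_1^2$ gives $\sum_{k\in J}w_k\le-m/2$.

For the second inequality, put $y_l=A_l^\top r^{(N)}$ for $l\in N$. Condition on $\xi$ and on the signs outside $N$ in all rows. The $y_l$ are then independent, identically distributed weighted sums of signs. W.o.p. the group $N$ is switched on in at least $n/3$ rows, so Lemma 6.2 places their variance in $[c,C]$. By Lemma 6.5, the weights are $O_\prec(n^{-1/2})$.

The Berry–Esseen theorem gives $P(|y_l|\ge\lambda+1)\ge c$ conditionally. By the Hoeffding and Rosenthal inequalities, w.o.p.
$$\#\{l\in N:|y_l|\ge\lambda+1\}\ge cm,\qquad\sum_{l\in N}y_l^4\le Cm.$$

Let $v=w-w^{(N)}$. Since $|A_l^\top r|\le\lambda$ for all $l$, we have $\|A_N^\top Av\|^2\ge cm$, and so $\|v\|^2\ge cm$. On the other hand, let $S$ be the support of $\hat\mu$. Then (A.1) and $\mu_N=0$ give
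$$\tfrac12\|v\|^2\le\|Av\|^2\le\sum_{l\in S\cap N}w_ly_l\le\|v\|\,(Cm\,|S\cap N|)^{1/4}.$$
It follows that $|S\cap N|\ge cm$. Finally, $K_{ll}\ge\|A\|^{-2}$ for $l\in S$, so $t_1\ge cm$. ∎
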